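\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cst}{\mathrm{cst}}
\newcommand{\rmd}{\mathrm d}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\begin{document}
\title{Mixing rates and the cluster length of\\ max-stable and symmetric stable time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
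\maketitle

\begin{abstract}
Limit theorems for cluster functionals rest on two kinds of assumptions: mixing, and anticlustering conditions that limit the length of a cluster of extremes. We determine which strong mixing rates control the cluster length by themselves, for stationary real-valued sequences that are max-stable or symmetric $\alpha$-stable with $0<\alpha<2$. Let $(a_n)$ be positive and nonincreasing. Strong mixing at the rate $a_n$ forces the clusters to be finite, that is, forces the sequence to be dissipative, if and only if $\sum a_n/n<\infty$. For $\gamma>0$, it forces a finite moment of order $\gamma$ of the cluster length if and only if $\sum n^{\gamma-1}a_n<\infty$.

When $\sum a_n/n=\infty$, we construct in both families an absolutely regular sequence, strongly mixing at the rate $a_n$, whose clusters are all infinite. This disproves, on $\Z^d$ for every $d$, the conjecture of Dombry and Kabluchko that strongly $\beta$-mixing max-stable fields are dissipative. The construction hides long clusters among pairs of independent ones. In the other direction, we bound the $\beta$-mixing coefficients of a dissipative max-stable sequence by its cluster length. Hence, for stationary max-stable sequences, geometric strong mixing and geometric absolute regularity are both equivalent to finite clusters whose length has an exponential moment.
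\end{abstract}

\tableofcontents

\section{Introduction}

Large values of a dependent time series arrive in clusters. The statistical theory of these clusters, developed in \cite{DR} and \cite{KS}, proceeds by blocks. Let $X=\{X_t,t\in\Z\}$ be stationary and regularly varying, let $u_n\to\infty$ be a threshold and set $w_n=\pr(|X_0|>u_n)$. For a block size $r_n\to\infty$ with $r_nw_n\to0$ and a suitable functional $H$, one estimates the cluster index
\begin{align}\label{eq:index}
\nu^*(H)=\lim_{n\to\infty}\frac{\esp[H(u_n^{-1}(X_1,\dots,X_{r_n}))]}{r_nw_n}\;.
\end{align}
Two separate assumptions are made. A mixing condition decouples different blocks. An anticlustering condition, going back to \cite{DH}, keeps each cluster short.

Chen and Kulik \cite{CK} showed that the \emph{cluster length} $\cL$, the time from the first to the last exceedance, decides whether \eqref{eq:index} holds for unbounded $H$. It also governs the expansions of blocks estimators in \cite{CK2}. Under a weighted anticlustering condition $\mathcal S^{(\gamma)}$, the moment of order $\gamma$ of the cluster length in a block is of order $r_nw_n$ and identifies $\nu^*(\cL^\gamma)$. If $r_n^{\gamma+1}w_n\to\infty$ and $X$ mixes fast enough, this moment is of order $r_n^{\gamma+2}w_n^2$. The reason is that two independent clusters in one block look like a single long cluster.

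We read this observation in reverse: a long cluster can pass for two independent ones. This raises the question of how much mixing can say about the cluster length. We answer it for max-stable and for symmetric $\alpha$-stable sequences ($0<\alpha<2$), which we call \emph{stable time series}. In these two families the tail process determines the law up to scale, and every nonnegative tail process belongs to a max-stable sequence \cite{DHS}. Finiteness of clusters is also a structural property there. It means that the sequence is \emph{dissipative}, that is, a mixed moving maximum or a mixed moving average \cite{Ros,WS,DK17}. The opposite, \emph{conservative}, case is the one that Samorodnitsky \cite{Sam} associated with long memory.

\paragraph{From mixing to the cluster length.}
Let $(a_n)$ be positive and nonincreasing, and let $\gamma\geq0$. Our main result, Theorem~\ref{thm:main}, states that every stable time series with strong mixing coefficients $O(a_n)$ has finite clusters and $\nu^*(\cL^\gamma)<\infty$ if and only if
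\[
\sum_{n\geq1}n^{\gamma-1}a_n<\infty\;.
\]
For $\gamma=0$ this is the exact boundary between the rates that force dissipativity and those that allow long memory. It is a counterpart of Ibragimov's theorem that the same summability condition forces a Gaussian sequence to have a continuous spectral density \cite{IR}. Mixing in the weaker sense of ergodic theory has long been known to allow conservative examples \cite{RS,KSch,DK17}.

\paragraph{Infinite clusters under absolute regularity.}
If $\sum a_n/n=\infty$, our examples are purely conservative and yet absolutely regular. Dombry and Kabluchko \cite{DK18} proved that dissipative max-stable fields are strongly $\beta$-mixing, and conjectured the converse. On $\Z$ their mixing property follows from absolute regularity, so the conjecture is false. It fails on every $\Z^d$; see Corollary~\ref{cor:DK}.

Here is the mechanism. Start from a series with short clusters and link a cluster, with probability $p_j$, to a cluster of comparable height $j$ steps later. The number of links that cross the origin at a given height is of order $\sum jp_j$, which may be huge. But linked clusters are hidden among unlinked ones, and the resulting dependence between past and future is controlled by $\sum jp_j^2\log j$. This sum can be made arbitrarily small while $\sum p_j$ stays fixed. Each such step reduces the extremal index by a fixed factor at almost no cost, and we repeat it infinitely often.

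\paragraph{From the cluster length to mixing.}
For dissipative max-stable sequences, Theorem~\ref{thm:bounds} gives
\[
\beta_n\leq\cst\;\nu^*\big((\cL-n)_+\log(e\cE)\big)\;,
\]
where $\cE$ is the number of exceedances in the cluster. We derive it from a general inequality of Dombry and Eyi-Minko \cite{DEM}. It improves their bound through pairwise extremal coefficients by almost a factor $n^2$ in Example~\ref{ex:mm}.

\paragraph{Statistical consequences.}
Absolute regularity without a rate cannot replace anticlustering, even for max-stable series. A rate can. If a max-stable series has strong mixing coefficients with $\sum n^{\gamma-1}\alpha_n<\infty$, and $r_n^{\gamma+1}w_n\to0$, then \eqref{eq:index} holds for all shift-invariant, almost surely continuous $H$ dominated by $\cL^\gamma$. The condition $\mathcal S^{(\gamma)}$ is not needed and may fail; see Corollary~\ref{cor:blocks}.

\subsection{Structure of the paper}
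Section~\ref{sec:prel} collects definitions and known facts. All results are stated in Section~\ref{sec:results}. Section~\ref{sec:proofs1} proves the inequalities between mixing coefficients and the cluster length. Section~\ref{sec:proofs2} contains the construction.

\subsection{What is missing?}
Our thresholds are exact for strong mixing. For absolute regularity we show that $\sum\beta_n/n<\infty$ forces finite clusters and that $\beta_n\to0$ does not, but we do not locate the boundary. The upper bound on $\beta_n$ is proved for max-stable sequences only. We do not treat skewed stable laws or continuous time. The proofs use exact scaling, and no claim is made for general regularly varying series.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
For $y\in\R^\Z$ and $A\subset\Z$, set $y_A^*=\sup_{t\in A}|y_t|$. We write $y^*_{i,j}$ when $A$ is the interval from $i$ to $j$, and $y^*$ when $A=\Z$. The restriction $y_{i,j}$ is extended by zeros. An exceedance of $y$ is a time $t$ with $|y_t|>1$, and $\cE(y)$ is the number of exceedances. The letter $\alpha$ without a subscript or an argument is the tail index. The symbol $\cst$ denotes positive constants that depend only on $\alpha$.

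\subsection{Stable time series and the tail process}
Let $\nu$ be a shift-invariant measure on $\R^\Z\setminus\{0\}$ such that $\nu(|y_0|>1)=1$ and $\nu(cD)=c^{-\alpha}\nu(D)$ for $c>0$. We consider two families.
\begin{itemize}
\item[(M)] Here $\alpha>0$, $\nu$ is carried by nonnegative sequences, and $X$ is the coordinatewise maximum of the points of a Poisson process with intensity $\nu$.
\item[(S)] Here $0<\alpha<2$, $\nu$ is symmetric, and for finitely supported $z\in\R^\Z$,
\[
\esp[e^{i\langle z,X\rangle}]=e^{-\psi(z)}\;,\qquad \psi(z)=\int(1-\cos\langle z,y\rangle)\,\nu(\rmd y)\;.
\]
\end{itemize}
Up to a scale factor, which we ignore, these are all stationary max-stable sequences with $\alpha$-Fr\'echet margins and all nonzero stationary symmetric $\alpha$-stable sequences. In both cases $X$ is regularly varying with tail measure $\nu$. The law of its tail process $Y$ is the restriction of $\nu$ to $\{|y_0|>1\}$; see \cite{BS,DHS,KS}.

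For finite $A$ let $\theta(A)=\nu(y_A^*>1)\leq|A|$, and let $\theta_n=\theta(\{1,\dots,n\})$. Splitting according to the last exceedance in $A$ gives
\begin{align}\label{eq:last}
\theta(A)=\sum_{s\in A}\pr\big(|Y_{t-s}|\leq1\text{ for all }t\in A,\ t>s\big)\;.
\end{align}
In particular, $\theta_n/n$ converges to the candidate extremal index $\vartheta=\pr(Y^*_{1,\infty}\leq1)$.

\subsection{Cluster length and cluster measure}\label{sec:length}
Let $T_{\min}(y)$ and $T_{\max}(y)$ be the infimum and the supremum of the exceedances of $y$. The cluster length is $\cL=T_{\max}-T_{\min}+1$, which may be infinite. We set $\cL(y)=0$ if $y^*\leq1$.

The series $X$ is dissipative if $\sum_t|y_t|^\alpha<\infty$ for $\nu$-almost all $y$, and conservative if the sum is infinite for $\nu$-almost all $y$ \cite{Ros,WS}. Outside a $\nu$-null set, the sum is finite exactly when $y_t\to0$ as $|t|\to\infty$ (apply \cite{DK17} to $|y|$). By shift-invariance and homogeneity, $X$ is therefore dissipative if and only if $\cL(Y)<\infty$ almost surely. If $\vartheta=0$, the sequences that have a last exceedance form a $\nu$-null set. Hence
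\begin{align}\label{eq:conservative}
\theta_n=o(n)\quad\Longrightarrow\quad\cL(Y)=\infty\text{ a.s.}\quad\Longrightarrow\quad X\text{ is conservative.}
\end{align}

For dissipative $X$ and shift-invariant $H$ vanishing on $\{y^*\leq1\}$, the cluster measure is given by
\begin{align}\label{eq:cluster}
\nu^*(H)=\esp\big[H(Y)\ind{Y^*_{-\infty,-1}\leq1}\big]=\int H(y)\ind{T_{\min}(y)=s}\,\nu(\rmd y)\;,\qquad s\in\Z\;.
\end{align}
Moments of the cluster length always refer to $\nu^*$.

\subsection{Dependence coefficients}
For random elements $\xi,\zeta$, let $\alpha(\xi,\zeta)$ be the supremum of $|\pr(D\cap D')-\pr(D)\pr(D')|$ over $D\in\sigma(\xi)$ and $D'\in\sigma(\zeta)$. Let $\beta(\xi,\zeta)\in[0,1]$ be the total variation distance between the law of $(\xi,\zeta)$ and the product of its marginals. For a sequence $X$, stationary or not, $\alpha_n$ and $\beta_n$ are these coefficients for $\xi=(X_t)_{t\leq0}$ and $\zeta=(X_t)_{t\geq n}$. A stationary sequence is strongly mixing if $\alpha_n\to0$, and absolutely regular if $\beta_n\to0$. We use the following standard facts; see \cite{Bra}.
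\begin{enumerate}[(D1)]
\item We have $\alpha(\xi,\zeta)\leq\beta(\xi,\zeta)$, and $4\alpha(\xi,\zeta)$ is at most the maximal correlation of $\xi$ and $\zeta$.
\item Both $\alpha_n$ and $\beta_n$ are suprema of their values over finite time windows.
\item Changing the law of $(\xi,\zeta)$ by $\delta$ in total variation changes either coefficient by at most $3\delta$.
\item If the pairs $(\xi_i,\zeta_i)$ are independent, either coefficient between $(\xi_i)_i$ and $(\zeta_i)_i$ is at most the sum of the coefficients of the pairs.
\end{enumerate}

\section{Mixing and the cluster length}\label{sec:results}

\subsection{Summary of the results}
\begin{itemize}
\item Section~\ref{sec:dichotomy} gives the exact strong mixing rates that force finite clusters and finite moments, in both families, and the counterexample to the conjecture of \cite{DK18}.
\item Section~\ref{sec:bounds} compares the mixing coefficients with the tail of the cluster length, and applies this to blocks of max-stable series.
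\end{itemize}

\subsection{The exact mixing rates}\label{sec:dichotomy}

\begin{theorem}\label{thm:main}
Fix one of the families {\rm(M)} and {\rm(S)} and an admissible index $\alpha$. Let $(a_n)_{n\geq1}$ be positive and nonincreasing, and let $\gamma\geq0$.
\begin{enumerate}[{\rm(i)}]
\item If $\sum n^{\gamma-1}a_n<\infty$, then every $X$ in the family with $\alpha_n=O(a_n)$ is dissipative and satisfies $\nu^*(\cL^\gamma\ind{\cL>0})<\infty$.
\item If $\sum a_n/n=\infty$, then the family contains a sequence with
\[
\alpha_n\leq a_n\ \text{ for all }n\geq1\;,\qquad\beta_n\to0\;,\qquad\cL(Y)=\infty\ \text{ a.s.}
\]
This sequence is conservative and has $\vartheta=0$.
\item If $\gamma>0$ and $\sum n^{\gamma-1}a_n=\infty$, then the family contains a dissipative sequence with $\alpha_n\leq a_n$ for all $n\geq1$, $\beta_n\to0$ and $\nu^*(\cL^\gamma)=\infty$.
\end{enumerate}
\end{theorem}

For example, a stable time series with $\alpha_n=O((\log n)^{-c})$ must be dissipative if $c>1$. If $c\leq1$, it can be conservative and absolutely regular at once.

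Following \cite{DK18}, call a field on $\Z^d$ \emph{strongly $\beta$-mixing} if, for each finite $S$, the $\beta$ coefficient between its values on $S$ and its values at distance at least $r$ from $S$ tends to zero as $r\to\infty$. It is conjectured there (after Proposition~14 in the arXiv version) that a stationary max-stable field has this property if and only if it is purely dissipative.

\begin{corollary}\label{cor:DK}
For every $d\geq1$ there is a stationary max-stable field on $\Z^d$, with unit Fr\'echet margins, that is strongly $\beta$-mixing and purely conservative.
\end{corollary}

\subsection{Bounds in terms of the cluster length}\label{sec:bounds}

\begin{theorem}\label{thm:bounds}
Let $X$ be a dissipative stable time series and let $n\geq1$. Then
\begin{align}\label{eq:lower}
\nu^*(2n<\cL\leq4n)\leq\cst\;\alpha_n\;.
\end{align}
If $X$ is max-stable, then also
\begin{align}\label{eq:upper}
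\beta_n\leq\cst\;\nu^*\big((\cL-n)_+\log(e\cE)\big)\;.
\end{align}
\end{theorem}

Example~\ref{ex:sharp} shows that both bounds are attained up to constants. Since $\cE\leq\cL$, the next statement follows at once from Theorems~\ref{thm:main}(i) and~\ref{thm:bounds}.

\begin{corollary}
For a stationary max-stable sequence the following are equivalent: {\rm(a)} $\alpha_n$ decays exponentially; {\rm(b)} $\beta_n$ decays exponentially; {\rm(c)} the sequence is dissipative and $\nu^*(e^{c\cL}-1)<\infty$ for some $c>0$.
\end{corollary}

The last result recovers, for max-stable series, the small blocks limit of \cite[Section~3.3]{CK} with no anticlustering assumption.

\begin{corollary}\label{cor:blocks}
Let $X$ belong to {\rm(M)} and let $\gamma>0$. Assume that $\sum n^{\gamma-1}\alpha_n<\infty$, $u_n\to\infty$, $r_n\to\infty$ and $r_n^{\gamma+1}w_n\to0$. Then \eqref{eq:index} holds for every shift-invariant functional $H$ on $\ell_0(\R)$, the space of sequences tending to zero with the supremum norm, that is almost surely continuous at $Y$ and satisfies $|H|\leq C_H\cL^\gamma$ for some constant $C_H$.
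\end{corollary}

\section{Proofs I - bounds on the cluster length}\label{sec:proofs1}

\subsection{Consequences of strong mixing}
For finite sets $A,B$ let
\[
\chi(A,B)=\nu(y_A^*>1,\ y_B^*>1)=\theta(A)+\theta(B)-\theta(A\cup B)\;.
\]

\begin{lemma}\label{lem:chi}
Let $X$ be a stable time series. If $\min B-\max A\geq g\geq1$, then
\[
\chi(A,B)\leq\cst\;\alpha_g\,(|A|+|B|)\;.
\]
\end{lemma}

\begin{proof}
In case (M), put $s=1/(|A|+|B|)$. The events $\{X_A^*\leq s^{-1/\alpha}\}$ and $\{X_B^*\leq s^{-1/\alpha}\}$ give
\[
\alpha_g\geq e^{-s(\theta(A)+\theta(B))}\big(e^{s\chi(A,B)}-1\big)\geq e^{-1}s\,\chi(A,B)\;.
\]

In case (S), let $z$ and $z'$ be supported by $A$ and $B$, respectively. Set $V=\psi(z)+\psi(z')$ and $D=V-\psi(z+z')$. The covariance inequality for complex variables bounded by one, applied to the characteristic functions at $s^{1/\alpha}z$ and $s^{1/\alpha}z'$, gives $e^{-sV}(e^{sD}-1)\leq16\alpha_g$. Taking $s=1/V$ we get $D\leq16e\,\alpha_gV$; this is trivial if $V=0$. Now let the coordinates of $z$ in $A$ and of $z'$ in $B$ be independent standard normal variables. Then
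\[
\esp[V]\leq(|A|+|B|)\int(1-e^{-y_0^2/2})\,\nu(\rmd y)\;,
\]
and the integral is finite because $\alpha<2$. Moreover,
\[
\esp[D]=\int\Big(1-e^{-\frac12\sum_{t\in A}y_t^2}\Big)\Big(1-e^{-\frac12\sum_{t\in B}y_t^2}\Big)\nu(\rmd y)\geq(1-e^{-1/2})^2\chi(A,B)\;.\qedhere
\]
\end{proof}

Applied to intervals, the lemma counts each cluster once, so a conservative component can be masked by a dissipative one. To detect it we apply the lemma to sparse random sets.

\begin{lemma}\label{lem:dissipative}
A stable time series with $\sum\alpha_n/n<\infty$ is dissipative.
\end{lemma}

\begin{proof}
Let $A\subset\Z$ contain each integer independently with probability $\epsilon\in(0,1)$. Let $N_m$ be the number of exceedances of $Y$ in $\{1,\dots,m\}$. By \eqref{eq:last},
\[
\Psi_n(\epsilon):=\frac{\esp[\theta(A\cap[1,n])]}{n\epsilon}=\frac1n\sum_{m=0}^{n-1}\esp\big[(1-\epsilon)^{N_m}\big]\;.
\]
Consequently,
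\begin{align}\label{eq:psi}
\lim_{\epsilon\to0}\Psi_n(\epsilon)=1\;,\qquad\lim_{n\to\infty}\Psi_n(\epsilon)\leq\pr(N_\infty<\infty)\;.
\end{align}
Let $A_1=A\cap[1,n]$, $A_2=A\cap(n,2n]$ and $1\leq g\leq n$. Removing a point from $A_1$ lowers $\chi(A_1,A_2)$ by at most one. We remove the points in $(n-g,n]$ and apply Lemma~\ref{lem:chi} to what is left. This gives
\[
2n\epsilon\,\{\Psi_n(\epsilon)-\Psi_{2n}(\epsilon)\}=\esp[\chi(A_1,A_2)]\leq g\epsilon+\cst\;\alpha_g\,n\epsilon\;.
\]
Take $n=2^k$ and $g=2^{\lfloor k/2\rfloor}$, and sum over $k\geq K$. By \eqref{eq:psi},
\[
\pr(N_\infty<\infty)\geq\Psi_{2^K}(\epsilon)-\cst\sum_{k\geq K}\big(2^{-k/2}+\alpha_{2^{\lfloor k/2\rfloor}}\big)\;.
\]
The series does not involve $\epsilon$, and it converges because $\alpha_n$ is nonincreasing and $\sum\alpha_n/n<\infty$. Letting $\epsilon\to0$ and then $K\to\infty$ shows that $N_\infty<\infty$ almost surely. The time-reversed sequence has the same coefficients $\alpha_n$, so $Y$ also has finitely many exceedances at negative times. Thus $\cL(Y)<\infty$ almost surely.
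\end{proof}

\subsection{Proofs of the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
If $T_{\min}(y)\in(-n,0]$ and $2n<\cL(y)\leq4n$, then $T_{\max}(y)\in(n,4n]$. By \eqref{eq:cluster} and Lemma~\ref{lem:chi},
\[
n\,\nu^*(2n<\cL\leq4n)\leq\chi\big((-n,0]\cap\Z,\,(n,4n]\cap\Z\big)\leq\cst\;n\alpha_n\;.
\]
This is \eqref{eq:lower}.

For \eqref{eq:upper}, a power transformation reduces the claim to $\alpha=1$. Theorem~2.1 of \cite{DEM} gives
\begin{align}\label{eq:DEM}
\beta_n\leq2\int\pr\big(X_s\leq y_s\text{ for some }s\leq0,\ X_t\leq y_t\text{ for some }t\geq n\big)\,\nu(\rmd y)\;.
\end{align}
Let $D_n=\{y:y^*_{-\infty,0}>1,\ y^*_{n,\infty}>1\}$. Split the support of $y$ into the layers
\[
I_0=\{t:y_t>1\}\;,\qquad I_k=\{t:2^{-k}<y_t\leq2^{1-k}\}\;,\quad k\geq1\;.
\]
Suppose that the event in \eqref{eq:DEM} occurs at $s$ and $t$, and let $k$ be the larger of their two layer indices. Then $2^ky\in D_n$, and $X_j\leq y_j$ for some $j\in I_k$. By the union bound, the latter event has probability at most $\varphi_k(\cE(2^ky))$, where $\varphi_0=1$ and $\varphi_k(N)=\min\{1,N\exp(-2^{k-1})\}$ for $k\geq1$. Homogeneity now gives
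\[
\beta_n\leq2\sum_{k\geq0}\int\ind{2^ky\in D_n}\varphi_k(\cE(2^ky))\,\nu(\rmd y)=2\int_{D_n}\sum_{k\geq0}2^k\varphi_k(\cE(y))\,\nu(\rmd y)\;.
\]
If $2^k>4\log(eN)$, then $\varphi_k(N)\leq\exp(-2^{k-2})$. Hence $\sum_k2^k\varphi_k(N)\leq\cst\log(eN)$ for $N\geq1$. Finally, $y\in D_n$ means that $T_{\min}(y)$ takes one of the $(\cL(y)-n)_+$ values in $(n-\cL(y),0]$. We conclude by \eqref{eq:cluster}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The series is dissipative by Lemma~\ref{lem:dissipative}. By monotonicity, $\sum_k2^{k\gamma}a_{2^k}<\infty$. Using \eqref{eq:lower} with $n=2^k$, we obtain
\[
\nu^*(\cL^\gamma\ind{\cL>0})\leq2^\gamma+\cst\sum_{k\geq0}2^{(k+2)\gamma}\alpha_{2^k}<\infty\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
We have $w_n\sim u_n^{-\alpha}$. By Theorem~\ref{thm:main}(i), $Y_j\to0$ almost surely and $\nu^*(\cL^\gamma)<\infty$. Two large values of $X$ come from the same Poisson point or from two different ones. So, for $s,t>0$,
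\[
\pr\Big(X_0>tu_n,\ \max_{\ell\leq|j|\leq r_n}X_j>su_n\Big)\leq(tu_n)^{-\alpha}\Big\{\pr\Big(\sup_{|j|\geq\ell}Y_j>s/t\Big)+2r_n(su_n)^{-\alpha}\Big\}\;.
\]
The term in braces vanishes as $n\to\infty$ and then $\ell\to\infty$. This is the anticlustering condition of \cite{DH}. Under it, \cite[Theorem~6.2.5]{KS} gives \eqref{eq:index} for bounded, shift-invariant, almost surely continuous functionals that vanish on $\{y^*\leq1\}$. It therefore applies to the truncations of $H$, and it remains to prove uniform integrability.

For $m\leq r_n$, cover $[1,r_n]$ by at most $2r_n/m$ intervals of length $m$. Locating the first exceedance of $y_{1,r_n}$ in one of them, as in the proof of \eqref{eq:lower}, gives
\[
\nu\big(2m<\cL(y_{1,r_n})\leq4m\big)\leq\cst\;r_n\alpha_m\;.
\]
Let $L_n=\cL(u_n^{-1}X_{1,r_n})$. If exactly one Poisson point exceeds $u_n$ in the block, it determines $L_n$. At least two do so with probability at most $(r_nu_n^{-\alpha})^2$. Hence
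\[
\frac{\esp[L_n^\gamma\ind{L_n>2^{K+1}}]}{r_nu_n^{-\alpha}}\leq\cst\sum_{k\geq K}2^{(k+2)\gamma}\alpha_{2^k}+r_n^{\gamma+1}u_n^{-\alpha}\;.
\]
The right side vanishes as $n\to\infty$ and then $K\to\infty$.
\end{proof}

\section{Proofs II - hiding long clusters}\label{sec:proofs2}

\subsection{Pairs hidden in a Poisson process}
A superposition of Poisson pairs and Poisson single points is a Gauss--Poisson process \cite{MW}. The next lemma is an instance of second quantization on Poisson space, cf.\ \cite{Sur}. A related computation appears in the broken sample problem \cite{BH}.

\begin{lemma}\label{lem:fock}
Let $(E_1,m_1)$ and $(E_2,m_2)$ be $\sigma$-finite measure spaces. Let $k\geq0$ be such that the marginals of $\Lambda=k\cdot m_1\otimes m_2$ are bounded by $m_1$ and $m_2$, and let $K:L^2(m_2)\to L^2(m_1)$ be the operator with kernel $k$. Take three independent Poisson processes with intensities $\Lambda$, $\sigma m_1$ and $\sigma m_2$, where $\sigma\geq1/2$. Let $\Pi_i$ consist of the points of the process on $E_i$ together with the $i$th coordinates of the pairs. Then
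\[
\alpha(\Pi_1,\Pi_2)\leq\tfrac12\|K\|\;,\qquad\beta(\Pi_1,\Pi_2)\leq3\|k\|_{L^2(m_1\otimes m_2)}\;.
\]
\end{lemma}

\begin{proof}
The process $\Pi_i$ is Poisson, with an intensity $\bar m_i\geq m_i/2$. Define $C:L^2(\bar m_2)\to L^2(\bar m_1)$ by $\langle h_1,Ch_2\rangle=\int h_1\otimes h_2\,\rmd\Lambda$. The Cauchy--Schwarz inequality gives $\|C\|\leq1$. Since $\bar m_i\geq m_i/2$, we also have $\|C\|\leq2\|K\|$, and the Hilbert--Schmidt norm satisfies $\|C\|_{\rm HS}\leq2\|k\|_{L^2}$.

For bounded $h$ supported by a set of finite measure, let
\[
e_i(h)=e^{-\bar m_i(h)}\prod_{x\in\Pi_i}(1+h(x))\;.
\]
These variables span a dense subspace of $L^2(\sigma(\Pi_i))$; see \cite[Chapter~18]{LP}. The Poisson generating functional gives
\[
\esp[e_i(h)e_i(h')]=e^{\langle h,h'\rangle}\;,\qquad\esp[e_1(h_1)e_2(h_2)]=e^{\langle h_1,Ch_2\rangle}\;.
\]
By the first identity, $e_i(h)\mapsto(h^{\otimes l}/\sqrt{l!})_{l\geq0}$ extends to a linear isometry $U_i$ from $L^2(\sigma(\Pi_i))$ into $\bigoplus_{l\geq0}L^2(\bar m_i)^{\otimes l}$. The component of order zero of $U_iF$ is $\esp[F]$. By the second identity and continuity,
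\[
\mathrm{Cov}(F_1,F_2)=\sum_{l\geq1}\big\langle(U_1F_1)_l,\,C^{\otimes l}(U_2F_2)_l\big\rangle\;,\qquad F_i\in L^2(\sigma(\Pi_i))\;.
\]
The maximal correlation is thus at most $\|C\|$, and (D1) gives the first bound.

Suppose that $\|C\|_{\rm HS}^2\leq1/2$. The covariance form is then Hilbert--Schmidt, with squared norm at most $\sum_{l\geq1}\|C\|_{\rm HS}^{2l}\leq2\|C\|_{\rm HS}^2$. It therefore has a square integrable kernel $D$ with respect to the product of the laws of $\Pi_1$ and $\Pi_2$, and $1+D$ is the density of their joint law. So $\beta(\Pi_1,\Pi_2)\leq\|D\|_2\leq\sqrt2\|C\|_{\rm HS}$. If $\|C\|_{\rm HS}^2>1/2$, the bound $\beta(\Pi_1,\Pi_2)\leq\sqrt2\|C\|_{\rm HS}$ is trivial.
\end{proof}

\subsection{Particles and their output}

\begin{definition}
A \emph{particle} is a nonzero, finitely supported $f\in[0,\infty)^\Z$. Its position $\tau(f)$ is the first point of its support. A \emph{particle measure of range $R$} is a shift-invariant measure $\mu$, carried by particles supported in $[\tau(f),\tau(f)+R]$, such that $\mu(f_0>1)=1$ and $\mu(cD)=c^{-1}\mu(D)$ for $c>0$.
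\end{definition}

For such a measure put
\[
\vartheta(\mu)=\mu(\tau=0,\ f^*>1)\in(0,1]\;,\qquad\theta_n(\mu)=\mu(f^*_{1,n}>1)\;,\qquad v(f)=\frac{\vartheta(\mu)}{f^*}\;.
\]
The image of $\mu$ under $(\tau,v)$ is the product of counting measure on $\Z$ and Lebesgue measure on $(0,\infty)$. Also,
\begin{align}\label{eq:thetan}
f^*\leq1/v(f)\;,\qquad\theta_n(\mu)\leq(n+R)\vartheta(\mu)\;.
\end{align}

Set $q=2$ in case (M) and $q=2/\alpha$ in case (S), so that $q>1$. The \emph{output} of a configuration $\Phi$ of particles is the sequence
\[
X_t=\max_{f\in\Phi}f_t^{1/\alpha}\quad\text{in case (M)}\;,\qquad X_t=G_t\Big(\sum_{f\in\Phi}f_t^q\Big)^{1/2}\quad\text{in case (S)}\;,
\]
where the $G_t$ are standard normal, independent of each other and of $\Phi$. All configurations below have intensity at most a particle measure, so the sums converge.

If $\Phi$ is Poisson with intensity $\mu$, its output belongs to the chosen family. This is clear in case (M). In case (S), conditioning on $\Phi$ gives
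\[
\psi(z)=\int\Big(1-e^{-\frac12\sum_tz_t^2f_t^q}\Big)\mu(\rmd f)\;.
\]
So $\nu$ is, up to normalization, the image of $\mu\otimes\mathrm{Law}(G)$ under $(f,G)\mapsto(G_tf_t^{1/\alpha})_{t\in\Z}$.

Let $\alpha_n^M(\mu)$ and $\beta_n^M(\mu)$ be the coefficients of the output of a Poisson process with intensity $\mu$ restricted to $\{|\tau|\leq M\}$. They vanish for $n>R$. The quantities that we carry through the induction are
\[
\bar\alpha_n(\mu)=\limsup_{M\to\infty}\alpha_n^M(\mu)\;,\qquad\bar\beta_n(\mu)=\limsup_{M\to\infty}\beta_n^M(\mu)\;.
\]
We need three properties of the output.
\begin{enumerate}[(O1)]
\item Replacing two particles with disjoint supports by their sum does not change the output.
\item Let $\Phi\supset\Phi_0$ and $W_t=\max_{f\in\Phi_0}f_t$. Given the configurations, adding $\Phi'$ to $\Phi$ changes the law of the output in total variation by at most
\[
\sum_{f\in\Phi'}\ \sum_{t:f_t>0}(f_t/W_t)^q\;.
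\]
\item Let $M\geq R$. Suppose that a configuration of particles of range $R$ is the union of three independent parts: a Poisson process with intensity $\mu$ on $\{|\tau|\leq M\}$, a part in $\{\tau<-M\}$ and a part in $\{\tau>M\}$. Then its output satisfies $\alpha_n\leq\alpha_n^M(\mu)$ and $\beta_n\leq\beta_n^M(\mu)$ for all $n\geq1$.
\end{enumerate}
Property (O1) is obvious. For (O2) in case (M), the output changes only if some $f_t$ exceeds $W_t$, and then the sum is at least one. In case (S) we add up, over $t$, the distances between the conditional laws of $X_t$. The distance between $N(0,s^2)$ and $N(0,s^2+x)$ is at most $1-s/\sqrt{s^2+x}\leq x/s^2$, and here $s^2\geq W_t^q$.

For (O3), the output is distributed as the coordinatewise maximum (case (M)) or sum (case (S)) of three independent outputs. The left one vanishes at positive times and the right one vanishes at times $t\leq0$, so (D4) applies. In particular, the stationary series generated by $\mu$ satisfies
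\begin{align}\label{eq:bar}
\alpha_n\leq\bar\alpha_n(\mu)\;,\qquad\beta_n\leq\bar\beta_n(\mu)\;.
\end{align}

\subsection{One pairing step}
Define the symmetric kernel
\[
\kappa(v,v')=\frac{\ind{1/2\leq v'/v\leq2}}{\sqrt{2vv'}}\;,\qquad v,v'>0\;.
\]
It is homogeneous of degree $-1$, and direct integration gives
\begin{align}\label{eq:kappa}
\int\kappa(v,v')\,\rmd v'=1\;,\qquad\int\kappa(v,v')^2\,\rmd v'\leq\frac1v\;,\qquad\int_0^x\!\!\int_0^x\kappa=(2\sqrt2-2)x\;.
\end{align}
By the first identity and the Schur test, $\kappa$ has operator norm at most one on $L^2(0,\infty)$.

Let $\mu$ be a particle measure of range $R$. Let $p=(p_j)$ be nonnegative and supported in $(R,J]$ for some finite $J$, with $|p|:=\sum p_j\leq1/4$. Define
\[
\Lambda(\rmd f,\rmd g)=p_{\tau(g)-\tau(f)}\,\kappa(v(f),v(g))\,\mu(\rmd f)\mu(\rmd g)\;.
\]
We call $\tau(g)-\tau(f)$ the lag of the pair $(f,g)$. The two members of a pair have disjoint supports, and both marginals of $\Lambda$ equal $|p|\mu$. The measure $\Lambda$ is shift-invariant and homogeneous of degree $-1$. Therefore
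\begin{align}\label{eq:pairing}
\mu^p=(1-2|p|)\mu+\Lambda(f+g\in\cdot\,)
\end{align}
is a particle measure of range $R+J$. It has the following properties.
\begin{enumerate}[(P1)]
\item We have $\theta_n(\mu^p)\leq\theta_n(\mu)$ for all $n$, by the union bound.
\item If $|p|=1/4$, then $\vartheta(\mu^p)=\{1-(2\sqrt2-2)/4\}\vartheta(\mu)\leq\frac45\vartheta(\mu)$, by inclusion--exclusion and \eqref{eq:kappa}.
\item If all lags exceed $R+i$, the series generated by $\mu$ and $\mu^p$ have the same law on $i$ consecutive times. Indeed, such a window meets at most one member of a pair.
\end{enumerate}

The \emph{system of size $M'$} consists of two independent Poisson processes: the \emph{singles}, with intensity $(1-2|p|)\mu$ on $\{|\tau|\leq M'\}$, and the \emph{pairs}, with intensity $\Lambda$ on $\{|\tau(f)|\leq M'\}$. By (O1), the output of all its particles has the coefficients $\alpha_n^{M'}(\mu^p)$ and $\beta_n^{M'}(\mu^p)$. To \emph{cut} a set $\cA$ of pairs means to replace the pairs in $\cA$ by two new independent Poisson processes of particles, whose intensities are the marginals of $\Lambda$ restricted to $\cA$. Set
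\[
\Delta(m)=\Big(\sum_{j\geq m}jp_j^2\log j\Big)^{1/2}+\frac{R+1}m\;.
\]

\begin{lemma}\label{lem:cut}
Let $s\in\Z$, $m\geq1$ and $M'\geq|s|+J+R$. Let $\cA$ be a set of pairs with $\tau(f)\leq s<\tau(g)$ and lag at least $m$. Then cutting $\cA$ changes the law of the output by at most $\cst\,\Delta(m)$ in total variation. The same holds if a set disjoint from $\cA$ has already been cut.
\end{lemma}

\begin{proof}
Put $b=2/(q-1)$. Call a pair in $\cA$ with lag $j$ high if $v(f)<j^{-2}$, low if $v(f)>j^b$, and medium otherwise. Cutting $\cA$ amounts to cutting these three classes separately. For each lag $j$ there are at most $j$ possible values of $\tau(f)$.

We first delete the particles of the high and low classes, in both the cut and the uncut system. The estimates use only their intensities, which cutting preserves. The expected number of particles in the high class is at most $2\sum_{j\geq m}jp_jj^{-2}\leq1/m$.

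For the low class we use (O2), with $\Phi_0$ the singles. They are independent of this class. By the choice of $M'$, at every time $t$ in the support of a low particle, $1/W_t$ is exponential with rate $1-2|p|\geq1/2$. So $\esp[W_t^{-q}]\leq\cst$. By \eqref{eq:thetan}, both members of a pair are bounded by $2/v(f)$. The cost of deleting the low class is therefore at most
\[
\cst\,(R+1)\sum_{j\geq m}jp_j\int_{j^b}^\infty v^{-q}\,\rmd v=\cst\,(R+1)\sum_{j\geq m}\frac{p_j}j\leq\cst\,\frac{R+1}m\;.
\]

It remains to cut the medium class. Apply Lemma~\ref{lem:fock} to the singles and the medium pairs, with $E_1=\{-M'\leq\tau\leq s\}$, $E_2=\{s<\tau\leq M'\}$ and $m_1,m_2$ the restrictions of $\mu$. Cutting replaces the law of $(\Pi_1,\Pi_2)$ by the product of its marginals, and the rest of the system is independent of these processes. The cost is thus at most $3\|k\|_{L^2}$, where $k$ is the density of the medium pairs. By \eqref{eq:kappa},
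\[
\|k\|_{L^2}^2\leq\sum_{j\geq m}jp_j^2\int_{j^{-2}}^{j^b}\frac{\rmd v}v=(b+2)\sum_{j\geq m}jp_j^2\log j\;.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:step}
Let $\mu$ be a particle measure of range $R$, and let $p$ be as above.
\begin{enumerate}[{\rm(i)}]
\item For $n>R$,
\[
\bar\alpha_n(\mu^p)\leq2\sup_{j\geq n-R}jp_j\;,\qquad\bar\beta_n(\mu^p)\leq\cst\,\Delta(n-R)\;.
\]
\item For every $\delta>0$ there is an integer $M$, depending on $\mu$ and $\delta$ but not on $p$, with the following property. If all lags are at least $J_0>2M$, then for all $n\geq1$,
\[
\bar\alpha_n(\mu^p)\leq\bar\alpha_n(\mu)+\delta+\cst\,\Delta(J_0)\;,\qquad\bar\beta_n(\mu^p)\leq\bar\beta_n(\mu)+\delta+\cst\,\Delta(J_0)\;.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We bound the coefficients of the system of size $M'$ for all large $M'$.

(i) The output at times $t\leq0$ depends only on particles with $\tau\leq0$. The output at times $t\geq n$ depends only on particles with $\tau\geq n-R$. Let $\cA=\{\tau(f)\leq0,\ \tau(g)\geq n-R\}$. No single, and no pair outside $\cA$, affects both sides. After $\cA$ is cut the two sides are independent, so Lemma~\ref{lem:cut} and (D3) give the bound on $\bar\beta_n$.

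For $\bar\alpha_n$, apply Lemma~\ref{lem:fock} to the singles and all pairs in $\cA$, with $E_1=\{-M'\leq\tau\leq0\}$ and $E_2=\{n-R\leq\tau\leq M'\}$. By (D4), the coefficient of the output is at most $\|K\|/2$. The kernel of $K$ depends on the particles only through $(\tau,v)$. In these variables it is the tensor product of $\kappa$ and a submatrix of $(p_{s+t+n-R})_{s,t\geq0}$. With $c=\sup_{j\geq n-R}jp_j$, the entries of this matrix are at most $c/(s+t+1)$. Hilbert's inequality gives $\|K\|\leq\pi c$.

(ii) Choose $M\geq R$ such that $\alpha_n^M(\mu)\leq\bar\alpha_n(\mu)+\delta$ and $\beta_n^M(\mu)\leq\bar\beta_n(\mu)+\delta$ for all $n$. This is possible because only $n\leq R$ matters. Cut successively
\[
\cA_1=\{\tau(f)\leq M<\tau(g)\}\qquad\text{and}\qquad\cA_2=\{\tau(f)<-M\leq\tau(g)\leq M\}\;.
\]
By Lemma~\ref{lem:cut}, the law of the output changes by at most $\cst\,\Delta(J_0)$. Since all lags exceed $2M$, each remaining pair lies entirely in $\{\tau<-M\}$ or entirely in $\{\tau>M\}$. The particles in $\{\tau<-M\}$, $\{|\tau|\leq M\}$ and $\{\tau>M\}$ therefore form three independent configurations. The middle one is Poisson with intensity $(1-2|p|)\mu+|p|\mu+|p|\mu=\mu$. We conclude by (O3) and (D3).
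\end{proof}

\subsection{Proofs for the counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We first note that for every $\eta>0$,
\begin{align}\label{eq:diverge}
\sum_{j\geq2}\frac1j\min\Big\{\frac{a_{2j}}4,\frac\eta{\log j}\Big\}=\infty\;.
\end{align}
If the minimum equals $a_{2j}/4$ for all large $j$, this is the assumption. Otherwise it equals $\eta/\log j$ for infinitely many $j$. The minimum is nonincreasing, so for each such $j$ the terms with index in $[\sqrt j,j]$ add up to at least $\eta/2-o(1)$.

Let $\mu_0$ be the particle measure of range $R_0=0$; it generates an i.i.d.\ sequence. Given $\mu_i$ of range $R_i$, put
\[
\delta_i=2^{-i-2}\min\{1,a_{2R_i+1}\}\;.
\]
Take $M$ from Proposition~\ref{prop:step}(ii) with $\delta=\delta_i/2$. With the constant of that proposition, choose $\eta>0$ and $J_0>2M+R_i+i+1$ such that $\cst\,\{\sqrt\eta+(R_i+1)/J_0\}\leq\delta_i/2$. By \eqref{eq:diverge} there is a sequence $p$, with finite support in $[J_0,\infty)$, such that
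\[
|p|=\frac14\;,\qquad jp_j\leq\min\Big\{\frac{a_{2j}}4,\frac\eta{\log j}\Big\}\;.
\]
Then $\sum jp_j^2\log j\leq\eta|p|\leq\eta$. Set $\mu_{i+1}=\mu_i^p$. Proposition~\ref{prop:step}(ii) gives, for all $n\geq1$,
\begin{align}\label{eq:recursion}
\bar\alpha_n(\mu_{i+1})\leq\bar\alpha_n(\mu_i)+\delta_i\;,\qquad\bar\beta_n(\mu_{i+1})\leq\bar\beta_n(\mu_i)+\delta_i\;.
\end{align}
If $n>2R_i$, then $2(n-R_i)\geq n$, and Proposition~\ref{prop:step}(i) gives $\bar\alpha_n(\mu_{i+1})\leq a_n/2$. If $n\leq2R_i$, then $\delta_i\leq2^{-i-2}a_n$. By induction,
\begin{align}\label{eq:alphabound}
\bar\alpha_n(\mu_i)\leq(1-2^{-i-1})a_n\qquad\text{for all }i\geq0,\ n\geq1\;.
\end{align}

By (P3), the law on any finite window of the series generated by $\mu_i$ is eventually constant in $i$. These laws define a stationary sequence $X$. It belongs to the chosen family, since that is a property of finite-dimensional distributions. By (D2), \eqref{eq:bar} and \eqref{eq:alphabound}, it satisfies $\alpha_n\leq a_n$. For $n>R_i$ we have $\bar\beta_n(\mu_i)=0$, so (D2), \eqref{eq:bar} and \eqref{eq:recursion} give
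\[
\beta_n\leq\sum_{l\geq i}\delta_l\leq2^{-i}\;.
\]
Thus $X$ is absolutely regular.

Let $\theta_n^\infty$ be the eventual value of $\theta_n(\mu_i)$. By (P1), \eqref{eq:thetan} and (P2), we have $\theta_n^\infty\leq(n+R_i)(4/5)^i$ for every $i$. Hence $\theta_n^\infty=o(n)$. In case (M), $\theta_n=\theta_n^\infty$. In case (S), fix $c>0$. If $|G_t|^\alpha f_t>1$, then $f_t>1/c$ or $|G_t|^\alpha>c$. The description of $\nu$ in case (S) then gives
\[
\theta_n\leq\cst\,\Big\{c\,\theta_n^\infty+n\,\esp\big[|G_0|^\alpha\ind{|G_0|^\alpha>c}\big]\Big\}\;.
\]
Since $c$ is arbitrary, $\theta_n=o(n)$ in both cases. We conclude by \eqref{eq:conservative}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
One pairing step is enough. For $j\geq2$ let
\[
p_j=\frac cj\min\{a_j,(\log j)^{-2}\}\;,
\]
where $c\in(0,1/2]$ is so small that $|p|\leq1/4$. Define $\mu_0^p$ by \eqref{eq:pairing}, although $p$ now has infinite support, and let $X$ be the series it generates. As in (P3), on each finite window $X$ has the same law as the series obtained by truncating $p$ far enough. By (D2), \eqref{eq:bar} and Proposition~\ref{prop:step}(i) with $R=0$, we get $\alpha_n\leq a_n$ and $\beta_n\leq\cst\,\Delta(n)$. The last quantity tends to zero, because $\sum jp_j^2\log j<\infty$.

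Every particle has at most two nonzero coordinates, so $X$ is dissipative. Moreover, $\nu^*(\cL=j+1)=c'p_j$, where $c'>0$ does not depend on $j$. It remains to check that $\sum j^\gamma p_j=\infty$. If $a_j\leq(\log j)^{-2}$ for all large $j$, this is the assumption. Otherwise, for infinitely many $j$, the terms with index in $[j/2,j]$ add up to at least a fixed multiple of $j^\gamma/(\log j)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:DK}]
Let $X$ be given by Theorem~\ref{thm:main}(ii) in case (M) with $\alpha=1$. For $s\leq t$ put
\[
\xi_-=(X_j)_{j\leq s-r}\;,\qquad\xi=X_{s,t}\;,\qquad\xi_+=(X_j)_{j\geq t+r}\;.
\]
The law of $(\xi_-,\xi,\xi_+)$ is within $2\beta_r$ of the product of its three marginals. The law of $(\xi_-,\xi_+)$ is within $\beta_r$ of the product of its two marginals. Hence $\beta(\xi,(\xi_-,\xi_+))\leq3\beta_r\to0$, which settles the case $d=1$.

For $d>1$, place independent copies of $X$ on the lines of $\Z^d$ parallel to the first axis. The resulting field is stationary and max-stable. Its exponent measure is the sum of the copies of $\nu$ on the lines. It is thus carried by functions with infinite sum, and the field is purely conservative. A finite set meets finitely many lines, so the field is strongly $\beta$-mixing by (D4).
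\end{proof}

\subsection{Additional comments}

\begin{example}\label{ex:sharp}
We show that the two bounds of Theorem~\ref{thm:bounds} are attained in the family (M) with $\alpha=1$. For \eqref{eq:lower}, take $p_j=cj^{-1-h}$, with $h>0$ and $c$ small, in the proof of Theorem~\ref{thm:main}(iii). Then $\alpha_n=O(n^{-h})$, and $\nu^*(2n<\cL\leq4n)$ is of order $n^{-h}$.

For \eqref{eq:upper}, let $\sum_{j\geq1}p_j=1/2$ and $\sum jp_j<\infty$. Let $\nu$ give intensity $p_jx^{-2}\rmd x$ to the sequence equal to $x$ at the times $s$ and $s+j$ and to zero elsewhere. Then $\cE=2$ on every cluster. The number of Poisson points with $x>1$, $s\leq0$ and $s+j\geq n$ has mean $\lambda_n=\nu^*((\cL-n)_+)$. If there is such a point, the highest one determines $X$ at both of its times with conditional probability at least $e^{-2}$. A value of the past is then repeated in the future, which has probability zero under the product law. Hence $\beta_n\geq e^{-2}(1-e^{-\lambda_n})$. This also explains the kernel $\kappa$ in our construction: equal heights would reveal the links.
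\end{example}

\begin{example}\label{ex:mm}
Let $X_t=\max_{j\geq1}c_jZ_{t-j}$, where the $Z_j$ are i.i.d.\ unit Fr\'echet, $c_j$ is proportional to $j^{-h}$ with $h>1$, and $\sum c_j=1$. Here $\cL=\cE$ and $\nu^*(\cL\geq m)=c_m$, so \eqref{eq:upper} gives $\beta_n=O(n^{1-h}\log n)$. The pairwise bound of \cite{DEM} is a multiple of $\sum_{j\geq n}(j-n+1)\pr(Y_j>1)$. Since $\pr(Y_j>1)=\sum_{i>j}c_i$, that bound is infinite for $h\leq3$ and of order $n^{3-h}$ otherwise. Corollary~\ref{cor:blocks} applies as soon as $h>\gamma+1$. The condition $\mathcal S^{(\gamma)}$ of \cite{CK} implies $\sum_{j\geq1}j^\gamma\pr(Y_j>1)<\infty$, and so requires $h>\gamma+2$.
\end{example}

\end{document}
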